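\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Convergence Rate of the\\ Uniformly Rotated Mondrian Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The uniformly rotated Mondrian kernel approximates an isotropic kernel by averaging over $M$ random partitions of $\mathbb{R}^d$. Osborne and O'Reilly obtained an exponential rate of uniform convergence by analyzing the typical cell of the superposition of these partitions. We give a short proof that needs no information about the superposition. Its only ingredients are Hoeffding's inequality and the probability that one Mondrian process cuts one box, combined by classical bracketing. The resulting bound is also stronger: on a bounded domain, the uniform error exceeds $\delta$ with probability at most $CM^d e^{-M\delta^2}$, for every $M \geq 1$ and $\delta > 0$, with an explicit constant $C$ that depends on neither.
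\end{abstract}

\section{INTRODUCTION}

Random features \citep{RahimiRecht} make kernel methods cheaper by replacing a kernel with an average of simple random kernels. A random partition supplies one such kernel, the indicator that two inputs share a cell. \cite{Balog2016} drew the partition from the Mondrian process of \cite{RoyTeh}, in which case the average converges to the Laplace kernel. \cite{Osborne2025} obtained an isotropic limit by rotating the inputs at random before each partition is drawn. Their main theorem (Theorem 2 there) states that, for bounded $\mathcal{X} \subset \mathbb{R}^d$ and all sufficiently small $\delta > 0$, the average $k_M$ over $M$ partitions and its limit $k_\infty$ satisfy
\begin{equation}\label{e:old}
\mathbb{P}\left[\sup_{x,x' \in \mathcal{X}} |k_M(x,x') - k_\infty(x,x')| > \delta\right]
\in \mathcal{O}\left(M^{d + d/(2d+1)} e^{-M\delta^2/(4d+2)}\right).
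\end{equation}

At a fixed pair of inputs, exponential concentration is immediate. The difficulty is to control all pairs at once, since $k_M$ is discontinuous. Osborne and O'Reilly superimpose the $M$ partitions and require every resulting cell near $\mathcal{X}$ to be small and to contain a point of a fine grid. This calls for estimates of the volume, inradius, and circumradius of the typical cell. Their argument uses Campbell's theorem, a comparison with Poisson hyperplane tessellations, associated zonoids, and a lift to $\mathbb{R}^{Md}$.

In this work, we prove \eqref{e:old} without any of these steps. We divide $\mathcal{X}$ into small pieces. A single partition rarely cuts either of two given pieces, and if it cuts neither, its kernel is constant on their product. If it does cut one, we bound its kernel by $0$ from below and by $1$ from above. This traps the kernel between two Bernoulli variables with nearly equal means, and Hoeffding's inequality for those two variables finishes the proof.

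\subsection{Related Work}

The closest earlier proofs are those of \citet[Proposition 2]{Balog2016} for the Mondrian kernel and \citet[Theorem 4.3]{OReilly2022} for kernels built from stable under iteration (STIT) tessellations. The proof of \cite{Osborne2025} adapts the latter. All three place a grid point in every relevant cell of the superposition. For this to fail with exponentially small probability, the grid is taken exponentially fine in $M$, and the union bound over it makes the exponent depend on $d$. We allow each piece to be cut by a small fraction of the partitions, so polynomially many pieces suffice.

Trapping a class of functions between finitely many pairs with close means is the bracketing method of \cite{Blum1955} and \cite{DeHardt1971}; see \citet[Theorem 2.4.1]{vdVW}. For random hyperplane tessellations, \cite{PlanVershynin} avoid a very fine net by a related device, a softened Hamming distance. \cite{Scornet2016} proves uniform limit theorems for random forests as the number of trees grows. The cutting probability that we need is also known, as a consequence of the projectivity of the Mondrian process \citep[Section 2.3]{Balog2016}. Our contribution is the observation that this probability already provides the brackets, so that the geometry of the cells can be dispensed with.

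\section{BACKGROUND}

We first recall the Mondrian process and the one inequality that we use. A \emph{box} is a product $A = A_1 \times \dots \times A_d$ of compact intervals, which may be single points. We write $\ell(A) = |A_1| + \dots + |A_d|$ for the sum of their lengths.

The \emph{Mondrian process of lifetime $\lambda > 0$} on a box $W$ starts at time $0$ with the single cell $W$ and runs as follows until time $\lambda$.
\begin{enumerate}
\item Each newly created cell $C$ receives $d$ fresh independent exponential clocks, with rates $|C_1|, \dots, |C_d|$.
\item When the first of these rings, say the $i$-th, a location $a$ is drawn uniformly from $C_i$. The \emph{cut} $\{y \in C : y_i = a\}$ then splits $C$ into two new cells.
\end{enumerate}
The cells present at time $\lambda$ form the \emph{Mondrian tessellation}. Points on a cut are assigned to one of its two sides by any fixed convention.

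\emph{Hoeffding's inequality} \citep[Theorem 1]{Hoeffding1963} states that if $\overline{Y}$ is the average of $M$ independent copies of a random variable $Y \in [0,1]$, then for every $t > 0$,
\begin{equation}\label{e:hoeffding}
\mathbb{P}\left[\overline{Y} - \mathbb{E}Y > t\right] \leq e^{-2Mt^2}
\qquad\text{and}\qquad
\mathbb{P}\left[\mathbb{E}Y - \overline{Y} > t\right] \leq e^{-2Mt^2}.
\end{equation}

\section{UNIFORMLY ROTATED MONDRIAN KERNEL}

Let $\mathcal{X} \subset \mathbb{R}^d$ be nonempty and bounded. The construction of \cite{Osborne2025} has three steps.
\begin{enumerate}
\item Draw a rotation $R$ uniformly from $SO_d$.
\item Given $R$, run a Mondrian process of lifetime $\lambda$ on a box $W \supseteq R\mathcal{X}$.
\item For $x, x' \in \mathcal{X}$, set $k(x,x') = 1$ if $Rx$ and $Rx'$ share a cell, and $k(x,x') = 0$ otherwise.
\end{enumerate}
Independent repetitions give kernels $k^{(1)}, \dots, k^{(M)}$. The \emph{uniformly rotated Mondrian kernel of order $M$} and its \emph{limiting kernel} are
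\[
k_M(x,x') = \frac{1}{M}\sum_{m=1}^M k^{(m)}(x,x'),
\qquad
k_\infty(x,x') = \mathbb{E}[k(x,x')].
\]

\section{MAIN RESULTS}

We state two results here and prove them in Section \ref{s:proofs}.

\subsection{Limiting Uniformly Rotated Mondrian Kernel}

The first is Theorem 1 of \cite{Osborne2025}. We include it, with essentially their proof, only to identify the limit. The convergence proof does not use it.

\begin{theorem}\label{thm:limit}
Let $\omega_d$ be the total surface measure of $S^{d-1}$. For all $x,x' \in \mathcal{X}$,
\[
k_\infty(x,x') = \frac{1}{\omega_d}\int_{S^{d-1}} e^{-\lambda \|x-x'\|_2 \|v\|_1}\,\mathrm{d}v.
\]
\end{theorem}

\subsection{Uniform Convergence of Uniformly Rotated Mondrian Kernel}

The second is an explicit form of the convergence theorem.

\begin{theorem}\label{thm:rate}
Let $\mathcal{X} \subset \mathbb{R}^d$ lie in a cube of side $L > 0$, and put $b = 2d^{3/2}\lambda L$. For every $M \geq 1$ and every $\delta > 0$,\footnote{The proof encloses the event in a finite union of measurable events. The bound therefore holds for outer probability, with no regularity assumption on $\mathcal{X}$.}
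\begin{equation}\label{e:new}
\mathbb{P}\left[\sup_{x,x' \in \mathcal{X}} |k_M(x,x') - k_\infty(x,x')| > \delta\right]
\leq 15\,(1+b)^{2d}\, M^d e^{-M\delta^2}.
\end{equation}
\end{theorem}

Since $M^d \leq M^{d + d/(2d+1)}$ and $e^{-M\delta^2} \leq e^{-M\delta^2/(4d+2)}$, this implies \eqref{e:old} for every $\delta > 0$, with an implied constant that is independent of $\delta$.

\section{CUTS OF MONDRIAN TESSELLATIONS}

Both theorems rest on the following standard fact, which we derive from the definition.

\begin{lemma}\label{lem:cut}
Run a Mondrian process of lifetime $\lambda$ on $W$, and let $A \subseteq W$ be a fixed box. With probability $e^{-\lambda \ell(A)}$ no cut meets $A$, and in that case all points of $A$ share a cell.
\end{lemma}

\begin{proof}
Until a cut meets $A$, the box $A$ lies in one cell $C$ and is disjoint from all others, so it suffices to follow this cell. Generate its cuts from independent unit-rate Poisson processes $\Pi_i$ on $[0,\lambda] \times W_i$, for $1 \leq i \leq d$. A point $(t,a) \in \Pi_i$ cuts the current cell $C$ along $y_i = a$ at time $t$ if $a \in C_i$, and is ignored otherwise. Points with $a \in C_i$ arrive at rate $|C_i|$ and have uniform locations in $C_i$, independently of the past, so this is the Mondrian rule. As $A_i \subseteq C_i$, a point produces a cut meeting $A$ exactly when $a \in A_i$. Hence no cut meets $A$ if and only if each $\Pi_i$ has no point in $[0,\lambda] \times A_i$, which has probability $\prod_i e^{-\lambda |A_i|}$.
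\end{proof}

\section{PROOFS OF MAIN RESULTS}\label{s:proofs}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Given $R$, let $A$ be the smallest box containing $Rx$ and $Rx'$. The first cut to meet $A$, if there is one, almost surely separates these two points. Lemma \ref{lem:cut} therefore gives $k_\infty(x,x') = \mathbb{E}\,e^{-\lambda\|R(x-x')\|_1}$. For $d \geq 2$, the vector $R(x-x')$ has the law of $\|x-x'\|_2\, v$ with $v$ uniform on $S^{d-1}$, and the formula follows. For $d = 1$, both sides equal $e^{-\lambda|x-x'|}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Put $\eta = M^{-1/2}$. We may assume $\delta > \eta$, since otherwise the right side of \eqref{e:new} is at least $15/e > 1$.

Let $n = \lceil b/\eta \rceil$. Divide the cube into $n^d$ cubes of side $L/n$, and call their nonempty intersections with $\mathcal{X}$ \emph{pieces}. Say that a piece $Q$ is \emph{hit} if a cut meets the smallest box $A$ containing $RQ$. This box lies in $W$, and each of its sides has length at most $\operatorname{diam} Q \leq \sqrt{d}\,L/n$. By Lemma \ref{lem:cut}, applied conditionally on $R$,
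\begin{equation}\label{e:hit}
\mathbb{P}[Q \text{ is hit}] = \mathbb{E}\left[1 - e^{-\lambda\ell(A)}\right] \leq \frac{\lambda d^{3/2} L}{n} \leq \frac{\eta}{2}.
\end{equation}

Fix two pieces $Q$ and $Q'$, possibly equal. If neither is hit, then $k$ is constant on $Q \times Q'$, and we let $k^-$ and $k^+$ both equal this constant. Otherwise we set $k^- = 0$ and $k^+ = 1$. In either case $k^- \leq k \leq k^+$ throughout $Q \times Q'$, and by \eqref{e:hit},
\[
\mathbb{E}k^+ - \mathbb{E}k^- = \mathbb{P}[Q \text{ or } Q' \text{ is hit}] \leq \eta.
\]
Let $k_M^{\pm}$ be the average of $k^{\pm}$ over the $M$ independent repetitions. On $Q \times Q'$ we have $k_M^- \leq k_M \leq k_M^+$ and $\mathbb{E}k^- \leq k_\infty \leq \mathbb{E}k^+$, so
\[
\sup_{Q \times Q'} |k_M - k_\infty| \leq \eta + \max\left\{k_M^+ - \mathbb{E}k^+,\ \mathbb{E}k^- - k_M^-\right\}.
\]
Applying \eqref{e:hoeffding} to $k^+$ and $k^-$ with $t = \delta - \eta$, and summing over the at most $n^{2d}$ pairs of pieces, we obtain
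\[
\mathbb{P}\left[\sup_{\mathcal{X} \times \mathcal{X}} |k_M - k_\infty| > \delta\right] \leq 2n^{2d} e^{-2M(\delta-\eta)^2}.
\]
Finally, $n \leq (1+b)\sqrt{M}$ and $2M(\delta-\eta)^2 = M\delta^2 - 2 + M(\delta - 2\eta)^2 \geq M\delta^2 - 2$. Since $2e^2 < 15$, this proves \eqref{e:new}.
\end{proof}

\noindent\textit{Remark.} This proof also bypasses a difficulty in the last step of the original argument \citep[Appendix A.3]{Osborne2025}. The circumradius estimate there contributes a term of order $M^d e^{-M(s-\alpha)}$, where $s = \delta/(4d^{3/2})$ and $\alpha = \log\sum_{j=0}^{d-1} s^j/j!$. For $d \geq 2$,
\[
s - \alpha \leq s - \log(1+s) \leq \frac{\delta^2}{32d^3} < \frac{\delta^2}{4d+2},
\]
so that term, as written, decays more slowly than the rate in \eqref{e:old}. Theorem \ref{thm:rate} shows that the stated rate is nevertheless correct.

\section{CONCLUSION}

The uniformly rotated Mondrian kernel converges uniformly at an exponential rate because a single partition is unlikely to cut a small set. The law of the partition enters the proof of Theorem \ref{thm:rate} only through \eqref{e:hit}.

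The same proof therefore covers the two earlier models. Taking $R$ to be the identity gives \eqref{e:new} for the Mondrian kernel of \cite{Balog2016}. For a STIT tessellation of lifetime $\lambda$, the cell boundaries meet a convex body with probability $1 - e^{-\lambda w}$, where $w$ is the width of the body averaged over the directional distribution (\citealp{Nagel2005}; see \citealp[Section 2.1]{OReilly2022}). A cube of side $L/n$ has $w \leq \sqrt{d}\,L/n$. If we call a piece hit when its cube meets a cell boundary, then \eqref{e:hit} holds again, and so \eqref{e:new} holds for every STIT kernel.

\end{document}
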